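# How Fast Layer Selection Flattens the Relationship Cube: Tight Continuous-Time Rates for Homogeneous Networks That Fit Their Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Personalized Federated Learning (pFL) with Knowledge-Aware Parameter Coaching (KAPC) pulls each layer of a client towards a learned mixture of all clients' layers. Bidirectional Layer Selection (BLS) saves communication by skipping some layers. However, the combination has no convergence theory. We determine its worst-case rate for bias-free ReLU and other layer-wise homogeneous networks, trained with cross-entropy in continuous time, with full participation and mixture weights that sum to one. Suppose that all clients skip the same layers, a fraction $\sigma\in(0,1)$ of the $L$ layers, and that the training loss tends to zero. First, the objective and the distance from the learned weights (the relationship cube) to the uniform weights are $O(t^{-\sigma}(\log t)^{2/L})$, for every width and dataset. Second, we construct a ReLU network and a dataset on which every such trajectory has exactly this order. On the same instance, under weak coaching, there are initial points from which full KAPC keeps a nonuniform cube, while skipping one layer flattens it. Finally, at every fixed point of KAPC without normalization, the self-relationship by which BLS selects a client's layers has the same value in all layers.

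**Index Terms**—Federated Learning, Personalization, Layer Selection, Homogeneous Networks, Lower Bounds.

## 1 Introduction

Clients of an edge server often hold different data and have little bandwidth. Zhi *et al.* [1], extending [2], address both difficulties. Their KAPC method learns how strongly each client should imitate each other client in each layer, and stores these weights in a relationship cube. Their BLS method uploads only a prefix of the layers. It also withholds from the downlink any layer in which a client's weight on itself is large. In their experiments, BLS preserves both accuracy and convergence speed.

Three questions arise when one tries to turn these observations into guarantees. First, does the cube stay informative after layers are skipped? A ReLU network can shrink its coached layers and enlarge a skipped layer without changing its predictions. Secondly, how fast does the method converge? The convergence theorems in [1] concern KAPC without selection, and the non-convex one gives no rate. Finally, what does the self-relationship of a layer measure?

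We answer these questions for layer-wise homogeneous networks with cross-entropy loss. Statements about trajectories concern the continuous-time model of Section 3. Our contributions are the following.

- **A general upper bound.** Let all clients upload the first $\Omega<L$ layers, and put $\sigma=1-\Omega/L$. If the training loss tends to zero, then the objective and the deviation of the cube from uniform are $O(t^{-\sigma}(\log t)^{2/L})$ (Theorem 3). Without any fitting assumption, the cube flattens in time average if it is updated fast enough (Theorem 2).
- **A matching lower bound.** For each depth, one ReLU instance attains this order for every $\Omega<L$ and every trajectory with vanishing loss (Theorem 4). Neither exponent can be improved. For weak coaching and suitable initial points, the cube on this instance stays nonuniform when no layer is skipped (Theorem 5).
- **An identity for self-relationships.** At a fixed point of unnormalized KAPC, a client's self-relationship is determined by its prediction entropy minus its training loss, and is independent of the layer (Theorem 1).

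Section 2 reviews earlier results and Section 3 fixes the model. Section 4 studies the cube, Section 5 gives the upper bounds, and Section 6 gives the lower bounds. Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Personalized Federated Learning

FedAMP [3] adapts aggregation weights to the distances between client models. pFedLA [4] generates layer-wise weights by a hypernetwork, and a recent method [5] derives them from activation patterns. Other works keep some layers identical across clients and leave the rest personal, with guarantees for linear representations [6] and for smooth non-convex losses [7].

The guarantees for partial sharing do not cover BLS. Exact equality of two clients' layers survives rescaling, whereas the coaching penalty does not.

### 2.2 Training Dynamics of Homogeneous Networks

Du *et al.* [8] prove that gradient flow conserves the differences between squared layer norms. Kunin *et al.* [9] describe how weight decay breaks such laws. Haeffele *et al.* [10, Proposition 1] show that rescaling an autoencoder can make a self-expressive penalty arbitrarily small. The idea that a scale symmetry can defeat such a penalty is theirs.

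The closest rate is due to Lyu and Li [11]. For unregularized gradient flow on an $L$-homogeneous network, once the logistic loss is below a separability threshold, it decays as $\Theta(t^{-1}(\log t)^{-2+2/L})$. Cai *et al.* [12] extend this theory to nearly homogeneous networks, and [13] studies wide networks with weight decay on all layers.

To our knowledge, no tight rate is known when only some layers are penalized, even with a fixed penalty. We borrow the radial estimate of the speed from [11] and the use of time-weighted Lyapunov functions from convex optimization, e.g., [14]. The link between inverse Gram weights and a log-determinant is familiar from reweighted rank minimization [15].

## 3 System Architecture and Preliminary

### 3.1 System Architecture

There are $N\ge2$ clients and $L\ge2$ layers. Client $i$ has parameters $w_i=(w_i^1,\dots,w_i^L)$ and loss $f_i$, and $f=\sum_i f_i$. The matrix $W^l$ has rows $w_i^l$, and $W$ collects all layers. The cube consists of the $N\times N$ matrices $R^l=(r_{ij}^l)$. Write $J=\mathbf 1\mathbf 1^\top/N$ for the uniform weights and $P=I-J$. Unmarked norms are Euclidean or Frobenius norms.

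Client $i$ uploads its first $\Omega_i\ge1$ layers. Row $i$ of the server's matrix $\hat W^l$ is $w_i^l$ if $l\le\Omega_i$, and a constant stale vector otherwise. The coaching target $s_i^l$ is row $i$ of $R^l\hat W^l$. For $\lambda,\beta>0$, the coaching loss and the objective are

$$
\Phi^l=\lambda\|(I-R^l)\hat W^l\|^2+\frac\beta2\|R^l-J\|^2,\qquad
F=f+\sum_{l\le\max_i\Omega_i}\Phi^l. \tag{1}
$$

The sample-size weights in [1] do not enter the per-client updates, and they change $F$ by at most a constant factor.

A layer that is not uploaded is regularized towards its own previous value [1, Eq. (20)]. This exerts no force at a fixed point or in the small-step limit. A layer withheld from the downlink has no regularizer at all. We call either kind of layer *skipped*.

We model the updates [1, Eqs. (17) and (12)], with fixed prefixes and full participation, by

$$
\dot w_i^l=-v_i^l-2\lambda\,\mathbb 1[l\le\Omega_i]\,(w_i^l-s_i^l),\qquad v_i\in\partial f_i(w_i), \tag{2}
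$$

$$
\dot R^l=-\tau\,(\nabla_{R^l}\Phi^l)P,\qquad R^l(0)\mathbf 1=\mathbf 1. \tag{3}
$$

Here $\partial$ is the Clarke subdifferential, and $\tau>0$ is the speed of the cube relative to the clients. The factor $P$ implements row normalization by projection onto unit row sums. A *trajectory* is a locally absolutely continuous solution on $[0,\infty)$. One exists from every initial point (Appendix B).

Differential relations hold almost everywhere. The constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the instance, the hyperparameters and the trajectory, but not on time.

### 3.2 The Preliminary

Two assumptions are in force throughout.

**Assumption 1 (homogeneous).** For each input $x$, the logit vector $h(x;w)$ is locally Lipschitz and semialgebraic in $w$, and
$$h(x;c_1w^1,\dots,c_Lw^L)=c_1\cdots c_L\,h(x;w)\quad\text{for all }c_1,\dots,c_L>0.$$

This covers bias-free fully connected and convolutional networks with ReLU, leaky ReLU and pooling.

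**Assumption 2 (cross-entropy).** Client $i$ has $m_i$ samples. With $p_{ij}=\operatorname{softmax}h(x_{ij};w_i)$ and $g_{ij}=-\log p_{ij}[y_{ij}]$, its loss is $f_i=m_i^{-1}\sum_jg_{ij}$.

Let $m_*=\max_i m_i$, let $H$ denote entropy, and define

$$
\kappa_i=\frac1{m_i}\sum_j\big(H(p_{ij})-g_{ij}\big),\qquad \kappa=\sum_i\kappa_i. \tag{4}
$$

The function $\kappa$ is bounded above. Multiplying one layer by $c$ multiplies the logits by $c$, and the derivative of $f_i$ at $c=1$ is $-\kappa_i$. Hence

$$
\langle v_i^l,w_i^l\rangle=-\kappa_i\qquad\text{for all } l \text{ and all } v_i\in\partial f_i(w_i). \tag{5}
$$

Indeed, (5) holds at points of differentiability, and it passes to limits and convex combinations of gradients.

We also use the chain rule of [16, Theorem 5.8]. If a locally Lipschitz function is definable in an o-minimal structure, as $f_i$ is, then along any absolutely continuous curve, $\dot f_i=\langle v_i,\dot w_i\rangle$ for almost every $t$ and every $v_i\in\partial f_i(w_i)$.

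Dropping the layer index, put

$$\gamma=\frac{\beta}{2\lambda},\quad X=P\hat W,\quad G=XX^\top,\quad E=R-J.$$

When $R$ has unit row sums, the residual is $U:=(I-R)\hat W=X-EX$, and (3) becomes

$$
\dot E=\tau(2\lambda UX^\top-\beta E)=2\lambda\tau\big(G-E(G+\gamma I)\big). \tag{6}
$$

For fixed parameters, its rest point is $E_*=G(G+\gamma I)^{-1}$. We write $Z=E-E_*$.

## 4 The Relationship Cube under Parameter Coaching

### 4.1 Fixed Points

In this subsection each client may skip any set of layers, and the server has the current value of every coached layer. A *fixed point* is a state that the cube update leaves unchanged and at which, for some $v_i\in\partial f_i(w_i)$, we have $v_i^l=-2\lambda(w_i^l-s_i^l)$ in coached layers and $v_i^l=0$ in skipped layers. We allow three cube updates:

- **(U)** a gradient step on $\Phi^l$ without normalization;
- **(P)** that step, followed by projection onto unit row sums;
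- **(S)** a step of size $\eta_r\in(0,1/\beta]$, followed by any row normalization that outputs probability vectors and leaves probability vectors unchanged.

**Theorem 1 (Self-relationships at fixed points).** At every fixed point, the following hold.

(i) Under (U), every coached layer $l$ of client $i$ satisfies
$$r_{ii}^l=\frac1N+\frac{\kappa_i}{\beta}. \tag{7}$$
Under (P), every layer coached at all clients satisfies $\sum_i r_{ii}^l=1+\kappa/\beta$.

(ii) Suppose that every client skips some layer. Under (U), (P) or (S), every layer coached at all clients has $w_1^l=\dots=w_N^l$ and $R^l=J$.

The right side of (7) does not involve $l$. At a fixed point of full KAPC with update (U), a threshold on self-relationship therefore selects all of a client's layers or none. The proof is in Appendix A.

### 4.2 Balance Law and Descent Function

The next lemma converts coaching loss into a difference between layer norms.

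**Lemma 1 (Balance law).** If no client uploads layer $l$, then $\frac{d}{dt}\|W^l\|^2=2\kappa$. If every client uploads it, then $n_l:=\|W^l\|^2+\|E^l\|^2/\tau$ satisfies

$$\dot n_l=2\kappa-4\Phi^l+\epsilon_l, \tag{8}$$

where $|\epsilon_l(t)|\le C(1+t)e^{-\tau\beta t}$. In that case we also have

$$\frac{d}{dt}\Big(\|W^l\|^2+\frac2\tau\operatorname{tr}E^l\Big)=2\kappa-2\beta\operatorname{tr}E^l+\epsilon_l. \tag{9}$$

A client treats its target as a constant, so (2) is not gradient descent on $F$. We use instead

$$
V=f+\frac\beta2\sum_{l\le\max_i\Omega_i}\Big(\log\det(I+G^l/\gamma)+\|Z^l\|^2\Big). \tag{10}
$$

**Lemma 2 (Descent).** Let $c_0=18\lambda/(\tau\beta^2)$.

(i) We always have $\dot V\le-\big(1-\frac{\lambda}{\tau\beta}\big)\|\dot W\|^2$ and $V\le F+V^2/\beta$.

(ii) If $V\le\beta/2$, then $\dot V\le-(1-c_0V)\|\dot W\|^2$, $F\le3V$, and $\sum_{l\le\max_i\Omega_i}\|X^l\|^2\le2V/\lambda$.

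(iii) If $F\le\beta/4$, then $V\le2F$.

Appendix B proves both lemmas.

## 5 Convergence Analysis with Layer Selection

### 5.1 Arbitrary Data and Initialization

**Theorem 2 (Flattening in time average).** Suppose that $\tau>\lambda/\beta$ and $\max_i\Omega_i<L$. For every trajectory and every $l\le\min_i\Omega_i$,

$$\lim_{T\to\infty}\frac1T\int_0^T\Big(\|R^l-J\|^2+\sum_i\|w_i^l-s_i^l\|^2\Big)dt=0.$$

Thus one layer skipped by everybody affects all the layers that everybody still transmits. The proof is in Appendix C.

### 5.2 The Convergence Rate

From now on, $\Omega_i=\Omega$ for all $i$. For $1\le\Omega<L$, define

$$\sigma=\frac{L-\Omega}{L},\qquad \rho(t)=t^{-\sigma}(\log t)^{2/L}.$$

**Theorem 3 (Upper bound).** Let $1\le\Omega<L$ and $\lambda,\beta,\tau>0$. Every trajectory with $f(t)\to0$ satisfies, for all $l\le\Omega$,

$$
F=O(\rho),\qquad \|R^l-J\|=O(\rho),\qquad \|PW^l\|^2=O(\rho),\qquad \|W\|^2=O(t\rho). \tag{11}
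$$

Moreover, either of the following conditions implies $f(t)\to0$.

(a) $\tau>\lambda/\beta$, and for some $p_0>1/2$ every training label receives probability at least $p_0$ at all large times.

(b) At some time, $F\le V_0/3$, where $V_0=\min\{\beta/2,\ 1/(2c_0),\ 1/(2m_*)\}$.

Condition (b) plays the role of the separability threshold in [11]. It holds on a nonempty open set of initial points whenever the network can classify each client's data with positive margins. To see this, take $R^l=J$, scale the uploaded layers down, and scale the last layer up.

The rate has a simple interpretation. If the coached layers have squared size $\rho$, the balance law makes the skipped layers grow to squared size $t\rho$. A polynomially small loss needs logits of order $\log t$. These scales agree precisely when

$$\rho^{\Omega}\,(t\rho)^{L-\Omega}=(\log t)^2. \tag{12}$$

The proof, in Appendix C, assumes no such relation between the layers.

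## 6 Matching Lower Bounds

### 6.1 Instance Setting

**Model Architecture.** An input is a pair $(x_1,x_2)$ of vectors in $\mathbb R^{2^{L-1}}$. Each of the first $L-1$ layers is a one-channel ReLU convolution with kernel size two and stride two:

$$z\longmapsto\big((w^l[1]\,z_{2k}+w^l[2]\,z_{2k+1})_+\big)_{k\ge0}.$$

These layers reduce the two halves of the input to scalars $\Gamma(x_1)$ and $\Gamma(x_2)$. The last layer is a $2\times2$ matrix that produces logits for the classes $+$ and $-$. If $\theta$ is its first row minus its second row, the logit difference is $\theta[1]\Gamma(x_1)+\theta[2]\Gamma(x_2)$.

**Dataset.** Let $\mathbf e_0$ be the unit vector at position $0$. For $1\le l<L$, let $\mathbf e_l$ be the unit vector at position $2^{l-1}$. Client 1 holds $2L$ samples:

| Label $+$ | Label $-$ |
|---|---|
| $(\mathbf e_0,0)$ | $(0,\mathbf e_0)$ |
| $(\mathbf e_0,2\mathbf e_l)$, $1\le l<L$ | $(2\mathbf e_l,\mathbf e_0)$, $1\le l<L$ |

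Client 2 holds these samples with the coordinates of each half reversed and the labels exchanged. Any further client holds one of the two datasets.

Both datasets are separable. Take $w^l=(1,0)$ and $\theta=(1,-1)$ for the first, and $w^l=(0,1)$ and $\theta=(-1,1)$ for the second.

### 6.2 Tightness of the Rate

**Theorem 4 (Lower bound).** Let $\lambda,\beta,\tau>0$, and consider any trajectory with $f(t)\to0$.

(i) On the instance of Section 6.1, for every $1\le\Omega<L$,

$$F=\Theta(\rho),\qquad \|R^l-J\|=\Theta(\rho)\ \ (l\le\Omega),\qquad \|W^l\|^2=\Theta(t\rho)\ \ (l>\Omega).$$

Furthermore, $f$ is not $O(t^{-\alpha})$ for any $\alpha>\sigma$.

(ii) Let $\Omega=1$. Take any instance in which no parameters with $w_1^1=\dots=w_N^1$ classify all samples with positive margins. Then $F=\Theta(\rho)$ and $\|R^1-J\|=\Theta(\rho)$.

The trajectories in (i) exist for all hyperparameters, by Theorem 3(b). Hence $\rho$ is the exact worst-case order among trajectories with vanishing loss. In particular, no $O(1/t)$ guarantee holds with layer selection, even for the training loss. Purely local training has such a guarantee once it passes the separability threshold [11].

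### 6.3 Comparison with Full Transmission

**Theorem 5 (The effect of one skipped layer).** On the instance of Section 6.1, fix $\beta,\tau>0$ and let $\lambda>0$ be sufficiently small. There is a nonempty open set of initial points with the following properties.

(i) If $\Omega=L$, every trajectory from this set satisfies, in every layer,
$$\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{tr}(R^l-J)\,dt>0.$$

(ii) If $1\le\Omega<L$, every trajectory from this set satisfies $\|R^l-J\|=\Theta(\rho)$ for all $l\le\Omega$.

Appendix D proves Theorems 4 and 5.

### 6.4 Scope

*Downlink selection and nonnegative weights.* Eq. (10) gives $\|E^l\|\le2V/\beta+\sqrt{2V/\beta}$, and $V$ is nonincreasing once it is below $V_0$. Fix a self-relationship threshold $\mu>1/N$. Once $F$ is small enough, all weights of the uploaded layers stay positive and their self-relationships stay below $\mu$. From then on, neither a nonnegativity constraint nor the downlink rule is ever activated.

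*Breaking the symmetry.* Suppose that clients add weight decay $\frac\zeta2\|w_i^L\|^2$, with $\zeta>0$, to a skipped last layer. At a fixed point, (5) gives $\kappa=\zeta\|W^L\|^2$. Under (P), every layer coached at all clients then has $\operatorname{tr}(R^l-J)=\zeta\|W^L\|^2/\beta$. This removes the obstruction in Theorem 1(ii) without communication. Coaching that layer towards a stale target, as [1, Eq. (34)] would permit, also breaks the symmetry. Such a layer is not skipped in our sense.

*Limitations.* The rates are asymptotic and concern continuous time. They do not cover stochastic gradients or changing prefixes, and they say nothing about test accuracy. Assumption 1 excludes biases, residual connections and batch normalization. Our results therefore do not contradict the finite-round experiments in [1]. We do not know whether Theorem 2 needs the condition $\tau>\lambda/\beta$.

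## 7 Conclusion

We have determined how fast continuous-time parameter coaching with a common uploaded prefix converges on homogeneous networks whose cross-entropy loss vanishes. Skipping a fraction $\sigma$ of the layers gives the worst-case order $t^{-\sigma}(\log t)^{2/L}$, both for the objective and for the distance from the relationship cube to the uniform weights. One ReLU instance attains this order on every such trajectory. In this setting, a faster guarantee or a nonuniform limiting cube requires a change to the algorithm.

## Appendix A: Proof of Theorem 1

By (5), a coached layer satisfies

$$2\lambda\langle w_i^l-s_i^l,w_i^l\rangle=\kappa_i, \tag{13}$$

and a skipped layer forces $\kappa_i=0$. We drop the layer index.

(i) Under (U), stationarity in $r_{ii}$ reads $2\lambda\langle s_i-w_i,w_i\rangle+\beta(r_{ii}-1/N)=0$. Together with (13), this is (7).

Under (P), Eq. (6) gives $E=E_*$ and $2\lambda UX^\top=\beta E$. Since $JE_*=0$, we have $JU=0$. Summing (13) over the clients gives $\kappa=2\lambda\langle U,X\rangle=\beta\operatorname{tr}E$.

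(ii) Now every $\kappa_i$ vanishes, so $\operatorname{tr}E=0$ under (U) and (P). Under (P), $\operatorname{tr}E_*=0$ forces $G=0$, and thus $PW=0$ and $E=0$.

Under (U), stationarity gives $E=P\Sigma(\Sigma+\gamma I)^{-1}$ with $\Sigma=WW^\top$. The matrix $\Sigma(\Sigma+\gamma I)^{-1}$ is positive semidefinite and has the same kernel as $\Sigma$. Hence $\operatorname{tr}E=0$ implies $\Sigma P=0$, and again $PW=0$ and $E=0$.

Under (S), choose $i$ with $\|w_i\|$ maximal. Then

$$0=\sum_jr_{ij}\langle w_i-w_j,w_i\rangle\ge\frac12\sum_jr_{ij}\|w_i-w_j\|^2, \tag{14}$$

so $s_i=w_i$. The update sends row $r_i$ to the probability vector $(1-\eta_r\beta)r_i+\eta_r\beta\mathbf 1/N$. This equals $r_i$ only if $r_i=\mathbf 1/N$. By (14), all $w_j$ then coincide, and the same argument applies to every row. ∎

## Appendix B: Existence and Proofs of Lemmas 1 and 2

**Existence.** The right side of (2)–(3) is upper semicontinuous with nonempty compact convex values, so local solutions exist. By (6),
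$$\tfrac d{dt}(P-E)=-2\lambda\tau(P-E)(G+\gamma I)+\tau\beta P.$$
Thus $\frac d{dt}\|P-E\|\le\tau\beta(\|P\|-\|P-E\|)$, and $E$ is bounded. Since $\kappa$ is bounded above, (2) and (5) give $\frac d{dt}\|W\|^2\le C(1+\|W\|^2)$. Solutions therefore extend to all times.

**Proof of Lemma 1.** The first claim follows from (5). For a layer uploaded by all clients, (2), (5) and (6) give

$$\frac d{dt}\|W\|^2=2\kappa-4\lambda\langle U,W\rangle,\qquad
\frac1\tau\frac d{dt}\|E\|^2=4\lambda\langle U,EX\rangle-2\beta\|E\|^2.$$

Add these and use $W=JW+U+EX$. This yields (8) with
$$\epsilon_l=-4\lambda\langle U,JW\rangle=4\lambda\langle JEX,W\rangle.$$
Combining the first identity with the trace of (6) yields (9).

Since $JG=0$, we have $J\dot E=-2\lambda\tau JE(G+\gamma I)$. Hence $\|JE\|\le Ce^{-\tau\beta t}$ and $|\epsilon_l|\le Ce^{-\tau\beta t}n_l$. Now (8) gives $\dot n_l\le C+Ce^{-\tau\beta t}n_l$. Grönwall's inequality gives $n_l\le C(1+t)$, which proves the bound on $\epsilon_l$. ∎

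**Proof of Lemma 2.** Sums run over $l\le\max_i\Omega_i$. Completing the square in $E$ gives

$$\Phi=\frac\beta2\operatorname{tr}E_*+\lambda\|ZX\|^2+\frac\beta2\|Z\|^2. \tag{15}$$

Write the eigenvalues of all the matrices $G^l$ as $\gamma(e^{\nu_k}-1)$ with $\nu_k\ge0$. The log-determinants sum to $\sum_k\nu_k\le2V/\beta$, and the traces of the $E_*^l$ sum to $\sum_k(1-e^{-\nu_k})$. The comparisons follow in turn.

- Since $\nu-(1-e^{-\nu})\le\nu^2/2$, we have $V-F\le V^2/\beta$.
- If $V\le\beta/2$, then $\nu_k\le1$ and $e^{\nu_k}-1\le2\nu_k$. Thus $\sum_l\|X^l\|^2\le2V/\lambda$, and $F\le V+\lambda\sum_l\|Z^l\|^2\|X^l\|^2\le V+4V^2/\beta\le3V$.
- If $F\le\beta/4$, then $1-e^{-\nu_k}\le1/2$. Thus $\nu_k\le2(1-e^{-\nu_k})$ and $V\le2F$.

For the derivative of $V$, put $K=(G+\gamma I)^{-1}$, which commutes with $P$. Stale rows are constant, so the chain rule gives

$$\dot f=-\|\dot W\|^2-2\lambda\sum_l\langle U^l,\dot{\hat W}{}^l\rangle .$$

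In each layer,
$$\frac\beta2\frac d{dt}\log\det(I+G/\gamma)=\beta\langle KX,\dot{\hat W}\rangle=2\lambda\langle U+ZX,\dot{\hat W}\rangle .$$

Next, (6) gives $\langle Z,\dot E\rangle=-2\lambda\tau S$, where $S=\|ZX\|^2+\gamma\|Z\|^2$. Also $\dot E_*=\gamma K(\dot XX^\top+X\dot X^\top)K$, so $\|\dot E_*\|\le2\|KX\|_{\rm op}\|\dot W^l\|$. Altogether,

$$\dot V\le-\|\dot W\|^2+\sum_l\big(D_l\|\dot W^l\|-2\lambda\tau\beta S_l\big),\qquad
D=2\lambda\|ZX\|+2\beta\|KX\|_{\rm op}\|Z\|.$$

The singular values of $KX$ have the form $s/(s^2+\gamma)$, where $s$ is a singular value of $X$. Hence $\|KX\|_{\rm op}\le\min\{1/(2\sqrt\gamma),\ \|X\|/\gamma\}$.

The first bound gives $D\le2\lambda\sqrt{2S}$. Maximizing over $S$ bounds each summand by $\frac{\lambda}{\tau\beta}\|\dot W^l\|^2$, which proves (i).

The second bound gives $D\le6\lambda\|X\|\|Z\|$, while $2\lambda\tau\beta S\ge\tau\beta^2\|Z\|^2$. Maximizing over $\|Z\|$ bounds each summand by $9\lambda^2\|X\|^2\|\dot W^l\|^2/(\tau\beta^2)$. When $V\le\beta/2$, this is at most $c_0V\|\dot W^l\|^2$, which proves (ii). ∎

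## Appendix C: Proofs of Theorems 2 and 3

We will use the implication

$$\int_0^\infty\|\dot W\|^2dt<\infty\quad\Longrightarrow\quad\|W(T)\|^2=o(T). \tag{16}$$

It follows from $\|W(T)\|\le\|W(T_0)\|+\big(T\int_{T_0}^\infty\|\dot W\|^2dt\big)^{1/2}$ by taking $T_0$ large.

**Proof of Theorem 2.** Since $V\ge0$, Lemma 2(i) gives the premise of (16). Integrate Lemma 1 for layers $l$ and $L$, and use $n_l\ge0$:

$$4\int_0^T\Phi^l\,dt\le2\int_0^T\kappa\,dt+C\le\|W^L(T)\|^2+C. \tag{17}$$

The right side is $o(T)$. ∎

**Proof of Theorem 3.**

*Step 1: An entropy inequality.* Consider a sample with loss $g<\log2$, and let $q=1-e^{-g}$. Its prediction entropy is at least the binary entropy of $q$. Therefore

$$H-g\ge q\log\frac{1-q}{q}=g\,\psi(g),\qquad \psi(g):=\frac{1-e^{-g}}{g}\log\frac1{e^g-1}.$$

The function $\psi$ is positive and decreasing on $(0,\log2)$, and $\psi(g)=\log(1/g)+o(1)$ as $g\to0$. Hence

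$$\max_{i,j}g_{ij}\le\bar g<\log2\quad\Longrightarrow\quad\kappa\ge\psi(\bar g)f. \tag{18}$$

*Step 2: Each hypothesis implies $V\to0$.* Under (b), Lemma 2(iii) gives $V<V_0$ at some time. By Lemma 2(ii) and continuity, $V<V_0$ and $\dot V\le-\frac12\|\dot W\|^2$ from then on. In particular, $g_{ij}\le m_*V<1/2<\log2$.

Thus, under either (a) or (b), we eventually have $\dot V\le-c\|\dot W\|^2$ and $\kappa\ge cf$. By (16) and (17), the integrals of $\kappa$, $f$ and $\Phi^l$ over $[0,T]$ are all $o(T)$. So $\liminf F=0$. Lemma 2(iii) and monotonicity give $V\to0$, and therefore $f\to0$.

If we assume only $f\to0$, then $\kappa\to0$ by (4). The first inequality in (17), which holds for every $\tau$, again gives $\liminf F=0$. So (b) holds, and $V\to0$.

*Step 3: Reduction to scalar inequalities.* Put

$$M=L-\Omega,\quad A=\sum_{l>\Omega}\|W^l\|^2,\quad B=\sum_{l\le\Omega}n_l,\quad \Phi=\sum_{l\le\Omega}\Phi^l,\quad\epsilon=\sum_{l\le\Omega}\epsilon_l.$$

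We consider only large $t$. Then $A>0$, since otherwise all logits would vanish. Let $u=1/\psi(m_*V)$, so that $u\to0$ and $f\le u\kappa$ by (18). Lemmas 1 and 2 give

$$\dot A=2M\kappa,\qquad\dot B=2\Omega\kappa-4\Phi+\epsilon,\qquad V-\Phi\le u\kappa+V^2/\beta. \tag{19}$$

By Cauchy–Schwarz, $|\dot A|\le2\sqrt A\,\|\dot W\|$. Lemma 2(ii) then gives

$$\dot V\le-(1-c_0V)\,M^2\kappa^2/A. \tag{20}$$

*Step 4: A time-weighted Lyapunov function.* For $0<\alpha\le\sigma$ and $\delta\ge0$, let

$$b(t)=t^\alpha(\log t)^{-\delta},\qquad a(t)=\frac{t\dot b}{b}=\alpha-\frac{\delta}{\log t}.$$

For large $t$, the function $b$ is increasing and concave, $b\le t$, and $0<a<1$. Define

$$\mathcal E=bV+\frac{\dot b}{4}B+\frac{(1-\sigma)b}{4t}A. \tag{21}$$

All three terms are nonnegative. Differentiate, discard $\ddot bB/4\le0$, and substitute (19) and (20). Since $(1-\sigma)M=\sigma\Omega$, we obtain

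$$
\frac tb\dot{\mathcal E}\le\Big(\frac{(a+\sigma)\Omega}{2}+au\Big)\kappa-(1-c_0V)\frac{M^2t}{A}\kappa^2-\frac{(1-\sigma)(1-a)}{4}\frac At+\frac{V^2}\beta+|\epsilon|.
$$

Maximizing the right side over $\kappa$ gives

$$\frac tb\dot{\mathcal E}\le\big(Q(a,u)+CV\big)\frac At+\frac{V^2}{\beta}+|\epsilon|,$$

where

$$Q(a,u)=\frac{\big((a+\sigma)\Omega/2+au\big)^2}{4M^2}-\frac{(1-\sigma)(1-a)}{4}.$$

Both $bA/t$ and $bV$ are at most $C\mathcal E$. Consequently,

$$\dot{\mathcal E}\le\frac Ct\big(Q(a,u)_++V\big)\mathcal E+|\epsilon|, \tag{22}$$

and $|\epsilon|$ is integrable. Using $M=\sigma L$ and $\Omega=(1-\sigma)L$, we find that $Q(\sigma,0)=0$ and

$$Q(a,u)=\frac{1-\sigma}{4\sigma}\Big(a-\sigma+\frac{2\sigma}{L}u\Big)+O\big((a-\sigma)^2+u^2\big). \tag{23}$$

*Step 5: Three applications of Grönwall's inequality.*

First take $(\alpha,\delta)=(\sigma/2,0)$. The function $Q(\cdot,0)$ is strictly increasing on $[0,\sigma]$, so $Q(\sigma/2,u)<0$ eventually. As $V\to0$, (22) gives $\mathcal E\le t^{o(1)}$. Thus $V=O(t^{-\sigma/3})$. It follows that $V/t$ is integrable at infinity and that $u=O(1/\log t)$.

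Next take $(\alpha,\delta)=(\sigma,0)$. By (23), $Q_+=O(1/\log t)$, so (22) gives $V=O(t^{-\sigma}(\log t)^C)$. Therefore

$$u\le\frac1{\sigma\log t}+O\Big(\frac{\log\log t}{(\log t)^2}\Big).$$

Finally take $(\alpha,\delta)=(\sigma,2/L)$, so that $b=1/\rho$. The terms of order $1/\log t$ in the resulting upper bound for (23) cancel, leaving $Q_+=O(\log\log t/(\log t)^2)$. This is integrable against $dt/t$, so $\mathcal E$ is bounded. By (21),

$$V=O(\rho),\qquad A+B=O(t\rho).$$

Together with Lemma 2(ii), this gives the bounds on $F$, $\|PW^l\|^2$ and $\|W\|^2$ in (11).

*Step 6: The cube.* By (6), $\frac d{dt}\|E^l\|\le2\lambda\tau\|X^l\|^2-\tau\beta\|E^l\|$. Since $\dot\rho/\rho\to0$, l'Hôpital's rule gives, for fixed $t_0>1$,

$$\int_{t_0}^te^{-\tau\beta(t-s)}\rho(s)\,ds\sim\frac{\rho(t)}{\tau\beta}. \tag{24}$$

Hence $\|E^l\|=O(\rho)$. ∎

## Appendix D: Proofs of Theorems 4 and 5

The *margin* of a sample is the logit of its label minus the largest other logit. A sample with loss $g$ has margin at least $-\log(e^g-1)$. The dataset of Section 6.1 forces the clients to disagree in every layer, in the following sense.

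**Lemma 3.** On that instance, suppose that all samples have positive margins. Then the margin $z$ of client 1 at $(\mathbf e_0,0)$ satisfies

$$z\le4^L\prod_{l=1}^L\|PW^l\|. \tag{25}$$

*Proof.* Use unprimed symbols for client 1 and primed symbols for client 2. We have

$$\Gamma(\mathbf e_0)=\prod_{k<L}(w^k[1])_+,\qquad\Gamma(\mathbf e_l)=(w^l[2])_+\prod_{k<L,\ k\ne l}(w^k[1])_+.$$

The samples $(\mathbf e_0,0)$ and $(0,\mathbf e_0)$ force $\Gamma(\mathbf e_0)>0$ and $\theta[1]>0>\theta[2]$. The margins of $(\mathbf e_0,2\mathbf e_l)$ and $(2\mathbf e_l,\mathbf e_0)$ sum to

$$(\theta[1]-\theta[2])\big(\Gamma(\mathbf e_0)-2\Gamma(\mathbf e_l)\big)>0.$$

Hence $w^l[1]>2(w^l[2])_+$. Reversing the coordinates exchanges the two kernel entries in every layer. So client 2, whose labels are also exchanged, has $w'^l[2]>2(w'^l[1])_+$ and $\theta'[1]<0$.

In every layer, $\|w^l-w'^l\|\le\sqrt2\|PW^l\|$. For $l<L$, it follows that

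$$\tfrac12w^l[1]\le(w^l[1]-w^l[2])+(w'^l[2]-w'^l[1])\le\sqrt2\|w^l-w'^l\|\le2\|PW^l\|.$$

Similarly, $\theta[1]\le\theta[1]-\theta'[1]\le2\|PW^L\|$. Since $z=\theta[1]\prod_{l<L}w^l[1]$, this proves (25). ∎

**Proof of Theorem 4.** By Theorem 3, every sample has loss $O(\rho)$. All margins are therefore eventually at least $(\sigma/2)\log t$.

(i) Lemma 3 gives
$$\prod_{l=1}^L\|PW^l\|^2\ge c(\log t)^2.$$
By (11), the first $\Omega$ factors are $O(\rho)$ and the others are $O(t\rho)$. By (12), the product of these upper bounds has order $(\log t)^2$. Each bound must therefore be attained up to a constant:

$$\|PW^l\|^2=\Theta(\rho)\ \ (l\le\Omega),\qquad\|PW^l\|^2=\Theta(t\rho)\ \ (l>\Omega).$$

In particular, $\|W^l\|^2=\Theta(t\rho)$ for $l>\Omega$.

For $l\le\Omega$ we eventually have $\|E^l\|\le1/2$. Then $F\ge\lambda\|X^l-E^lX^l\|^2\ge\frac\lambda4\|X^l\|^2\ge c\rho$. Also, the trace of (6) gives

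$$\frac d{dt}\operatorname{tr}E^l\ge\lambda\tau\|X^l\|^2-\tau\beta\operatorname{tr}E^l.$$

By (24), $\sqrt N\|E^l\|\ge\operatorname{tr}E^l\ge c\rho$.

Suppose that $f=O(t^{-\alpha})$ with $\alpha>\sigma$. We may assume $\alpha<1$. Bounding the binary entropy in (4) gives $\kappa\le Ct^{-\alpha}\log t$. Lemma 1 then gives $\|W^L\|^2=O(t^{1-\alpha}\log t)=o(t\rho)$, a contradiction.

(ii) Replace every client's first layer by the mean $\bar w^1$. By hypothesis, some sample then has nonpositive margin, so its margin has changed by at least $(\sigma/2)\log t$. The map $h(x;\cdot)$ is Lipschitz on the product of the layers' unit balls. By homogeneity, the change in margin at client $i$ is at most $C\|w_i^1-\bar w^1\|\prod_{l>1}\|w_i^l\|$. Thus

$$\|X^1\|^2(t\rho)^{L-1}\ge c(\log t)^2.$$

By (12), $\|X^1\|^2\ge c\rho$. The lower bounds on $F$ and $\|E^1\|$ follow as in (i). ∎

**Proof of Theorem 5.** Scale up the separating parameters of Section 6.1 until $f<1/(2m_*)$, and take $R^l=J$. At this point $V\to f$ as $\lambda\to0$, because $\gamma\to\infty$. For every sufficiently small $\lambda<\tau\beta$, the set of initial points with $V<1/(2m_*)$ for $\Omega=L$ is therefore open and nonempty.

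Reducing $\Omega$ removes nonnegative terms from $V$. By Lemma 2(i), for every $\Omega$, all trajectories from this set satisfy $g_{ij}\le1/2$ at all times. If $\Omega<L$, condition (a) of Theorem 3 holds, and Theorem 4 gives (ii).

If $\Omega=L$, all margins stay above a positive constant. Lemma 3 gives $\max_l\|X^l\|\ge c$, so $\sum_l\Phi^l\ge c$ by (15). The matrices $E^l$ are bounded, and $\|W(T)\|^2=o(T)$ by (16). Averaging (9) and (8) over time gives, for every $l$,

$$\frac\beta T\int_0^T\operatorname{tr}E^l\,dt=\frac1T\int_0^T\kappa\,dt+o(1)=\frac2{LT}\int_0^T\sum_{k=1}^L\Phi^k\,dt+o(1).$$

The right side has positive lower limit, which proves (i). ∎
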